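\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\renewcommand{\aa}{\vec{a}}
\newcommand{\xx}{\vec{x}}
\newcommand{\uu}{\vec{u}}
\newcommand{\ww}{\vec{w}}
\newcommand{\nn}{\vec{n}}
\newcommand{\pp}{\vec{p}}
\newcommand{\zz}{\vec{z}}
\newcommand{\one}{\vec{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\trace}{\operatorname{trace}}

\begin{document}

\title{Optimal rounding of Bayes $A$-optimal designs through the Group Lasso}
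\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a linear model with finitely many design points and uncorrelated errors, and let $L$ be the largest prior signal-to-noise ratio of a single trial. We show that the group lasso form of the Bayes $A$-criterion leads to a deterministic polynomial-time algorithm for \emph{exact} designs. It loses a factor of at most $1+L$, plus an arbitrarily small error, under a budget or any matroid constraint. For every fixed rational $L>0$, achieving a smaller constant is NP-hard. Both statements hold for the risk and for the variance reduction. It follows that best subset selection, for correlation matrices with smallest eigenvalue at least $\gamma$, has approximation threshold exactly $\gamma$ unless P$\,=\,$NP. When replications are unrestricted, we also prove that an approximate design of mass $t$ and effective dimension $d$ is matched by $\lceil t+d\rceil+1$ trials, and that the worst integrality gap is $1+L$ in general and $1+L/4$ for the unweighted criterion with an isotropic prior.
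\end{abstract}

\section{Introduction}

The subject of this article is the exact design problem
\begin{equation}\label{eq:exact}
\underset{\nn\in\cN}{\vec{\operatorname{minimize}}}\ \ \varphi(\nn):=\trace K^TM(\nn)^{-1}K,
\qquad M(\nn):=\Sigma^{-1}+\frac1{\sigma^2}\sum_{i=1}^m n_i\aa_i\aa_i^T .
\end{equation}
A trial at the point $i\in[m]$ returns $\aa_i^T\vec\theta$ plus an error of variance $\sigma^2$. The errors are uncorrelated, and $\vec\theta\in\R^n$ has prior covariance $\Sigma\succ0$. For a nonzero $K\in\R^{n\times r}$, the \emph{risk} $\varphi(\nn)$ is the mean squared error of the best linear estimator of $K^T\vec\theta$ after $n_i$ trials at each point $i$. The basic feasible set is
$\cN=\Delta_N:=\{\nn\in\mathbb{Z}_{\ge0}^m:\sum_in_i=N\}$, but we also allow matroid constraints. We write $\OPT$ for the value of~\eqref{eq:exact}, and
\begin{equation}\label{eq:relax}
\rho:=\min_{\pp\in\cP}\varphi(\pp),\qquad \cP:=\operatorname{conv}\cN,
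\end{equation}
for the value of the \emph{approximate} design problem. The ratio $\OPT/\rho$ is the \emph{integrality gap}.

This criterion, known as Bayes $A_K$-optimality, was studied by Chaloner~\cite{Cha84}. Sagnol and Pauwels~\cite{SP19} discovered that for $\cN=\Delta_N$, Problem~\eqref{eq:relax} is a group lasso regression with a squared penalty; screening rules and a homotopy method followed in~\cite{SPr23}. An experimenter, however, needs a solution of~\eqref{eq:exact}, and exact design is NP-hard~\cite{CH12}. We ask how much is lost in passing from~\eqref{eq:relax} to~\eqref{eq:exact}, and whether some other efficient method can lose less. The answers depend on
\[
L:=\max_i\frac{\aa_i^T\Sigma\aa_i}{\sigma^2}
\qquad\text{and}\qquad
d(\pp):=n-\trace\Sigma^{-1}M(\pp)^{-1},
\]
the \emph{signal-to-noise ratio} of one trial and the \emph{effective dimension} of $\pp$.

\bigskip
One line of earlier work assumes a large budget. The classical rounding method of~\cite{PR92} needs $N$ to be large compared with the support of the design. Without a prior, Nikolov, Singh and Tantipongpipat~\cite{NST22} obtain the ratio $N/(N-n+1)$ over $\Delta_N$, and prove hardness for some constant factor when $N=n$. Their volume sampling method was adapted to the Bayesian case in~\cite{DLM20,Tan20,PB23}. In particular, Derezi\'nski, Liang and Mahoney~\cite{DLM20} obtain, without replications, the ratio $1+8d/N+8\sqrt{\ln(N/d)/N}$ when $N\ge4d$.

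A second line allows every budget, and maximizes the \emph{variance reduction} $\varphi(\vec0)-\varphi(\nn)$ by exploiting weak submodularity~\cite{BBKT17,CR17,HFWK19}. It originates in the work of Das and Kempe~\cite{DK18} on subset selection. If the submodularity ratio is at least $\gamma$, the greedy algorithm achieves the fraction $1-e^{-\gamma}$ of the optimum, and this is best possible for general set functions given by an oracle~\cite{HFWK19}. Under matroid constraints, the guarantees of Chen, Feldman and Karbasi~\cite{CFK18} and of Thiery and Ward~\cite{TW22} for subset selection are of order $\gamma^2$ for small $\gamma$, and never exceed $1-1/e$. The ratio of the greedy algorithm for the risk itself was recently analyzed by Mussmann~\cite{Mus26}, and we claim no novelty for the order of magnitude $O(1+L)$ under a plain budget. Strong hardness results are known for sparse regression when the conditioning is unrestricted~\cite{FKT15}. To our knowledge, no algorithm for~\eqref{eq:exact} was known to have an optimal approximation ratio.

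\paragraph{Contribution and Organization.}
Our main result is that \emph{the approximation threshold of Problem~\eqref{eq:exact} is exactly $1+L$}. Theorem~\ref{thm:main} rounds an approximate design, under any matroid constraint, at the cost of multiplying the noise variance by $1+L$. Theorem~\ref{thm:hard} shows that every smaller constant is NP-hard already under a plain budget, whether the loss is measured in risk, in variance reduction or in number of trials. For subset selection with a correlation matrix $R\succeq\gamma I$, the guarantees above are replaced by $\gamma-\varepsilon$ for every matroid, and $\gamma+\varepsilon$ is NP-hard. (The earlier bounds can also be stated with sparse eigenvalues; ours uses the smallest eigenvalue.)

For $\cN=\Delta_N$ we add a bound that does not involve $L$: about $d+1$ additional trials pay for integrality (Theorem~\ref{thm:vol}). The resulting ratio $N/(N-d-1)$ is again asymptotically optimal unless P$\,=\,$NP (Theorem~\ref{thm:hard2}). Finally, we determine the worst integrality gap over $\Delta_N$. It is $1+L$ in general, and $1+L/4$ in the case $K=\Sigma=I$ used in the experiments of~\cite{SP19} (Proposition~\ref{prop:gap}).

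Section~\ref{sec:reform} describes the constraints and recalls the group lasso form of the risk. Section~\ref{sec:analysis} studies two random roundings, which are turned into deterministic algorithms in Section~\ref{sec:algos}. The lower bounds are in Section~\ref{sec:lower}.

\section{Problem Reformulation}\label{sec:reform}

\subsection{Exact designs under matroid constraints}

We say that $\cN$ is a \emph{matroid constraint} if it consists of the indicator vectors $\one_S$ of the bases $S$ of a matroid of rank $N$ on $[m]$. The uniform matroid gives the designs without replications, and partition matroids prescribe the number of trials in each of several groups of points. The set $\Delta_N$ is covered by taking $N$ copies of each point and the uniform matroid. The data are rational, the matroid is given by an independence oracle, and ``polynomial'' means polynomial in $N$ and the length of the input.

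Replacing $\aa_i$ by $\Sigma^{1/2}\aa_i/\sigma$ and $K$ by $\Sigma^{1/2}K$ reduces the problem to
\begin{equation}\label{eq:normal}
\Sigma=I,\qquad\sigma=1,\qquad\|\aa_i\|^2\le L,
\end{equation}
without changing $\varphi$, $d$ or $L$. We use this normalization only for analysis; the algorithms need no square roots. For $0<s\le1$ we have $M(s\pp)\succeq sM(\pp)$, and $\varphi$ is convex on $\R^m_+$. Hence
\begin{equation}\label{eq:scale}
\varphi(s\pp)\le\frac{\varphi(\pp)}{s},\qquad
\varphi(\vec0)-\varphi(s\pp)\ge s\big(\varphi(\vec0)-\varphi(\pp)\big).
\end{equation}

\subsection{The group lasso form of the risk}

Let $A=[\aa_1,\ldots,\aa_m]^T$, and denote the columns of $X\in\R^{r\times m}$ by $\xx_i$. We agree that $0/0=0$ and $c/0=+\infty$ for $c>0$. The next identity is the basis of~\cite{SP19}. It follows by solving the ridge regression on its right-hand side and applying the Woodbury formula.

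\begin{proposition}[\cite{SP19}]\label{prop:var}
For all $\pp\in\R^m_+$,
\[
\varphi(\pp)=\min_X\ \|(XA-K^T)\Sigma^{1/2}\|_F^2+\sigma^2\sum_{i=1}^m\frac{\|\xx_i\|^2}{p_i}.
\]
\end{proposition}

Minimizing over all $\pp$ of mass $N$ turns the last term into the squared group lasso penalty $\frac{\sigma^2}{N}(\sum_i\|\xx_i\|)^2$.

Most of our lower bounds use the following special case. Let $\sigma=1$, $\vec\theta=(\theta_0,\vec\theta')$, $\aa_i=(a_{i0},\aa_i')$ and $\Sigma=\Diag(\tau,\Sigma')$, and suppose that $K^T\vec\theta=\theta_0$. Define the \emph{information} $\cI(\pp)\ge0$ by
\begin{equation}\label{eq:info}
\frac1{\cI(\pp)}=\min\Big\{\Big\|\Sigma'^{1/2}\sum_ix_i\aa_i'\Big\|^2+\sum_i\frac{x_i^2}{p_i}\ :\ \sum_ix_ia_{i0}=1\Big\}.
\end{equation}
Fixing first the value $s$ of $\sum_ix_ia_{i0}$ in Proposition~\ref{prop:var}, we get
\begin{equation}\label{eq:scalar}
\varphi(\pp)=\min_s\ \tau(1-s)^2+\frac{s^2}{\cI(\pp)}=\frac1{\tau^{-1}+\cI(\pp)}.
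\end{equation}

\section{Analysis of two random roundings}\label{sec:analysis}

Throughout this section we assume~\eqref{eq:normal}.

\subsection{Fixing one trial at a time}

Sampling the terms of a lasso solution and reweighting them is an old idea, familiar from the Horvitz--Thompson estimator and from Maurey's empirical method~\cite{Pis81}. To use it under a matroid constraint, we need a random basis that fluctuates no more than a Poisson sample. We rely on a theorem of Anari, Oveis Gharan and Vinzant~\cite{AOV21} (see also~\cite{BH20}): \emph{for every matroid, the polynomial $g(\vec\lambda)=\sum_{S\text{ basis}}\prod_{i\in S}\lambda_i$ is log-concave on the positive orthant.}

\begin{lemma}[Covariance of a random basis]\label{lem:cov}
For every $\pp$ in the base polytope of a matroid, there is a random basis whose indicator vector has mean $\pp$ and covariance $C\preceq\Diag(\pp)$.
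\end{lemma}

\begin{proof}
Draw $S$ with probability proportional to $\prod_{i\in S}\lambda_i$. The mean $\pp$ and covariance $C$ of $\one_S$ satisfy
\[
C-\Diag(\pp)=\Diag(\vec\lambda)\,\nabla^2\log g(\vec\lambda)\,\Diag(\vec\lambda)\preceq0 .
\]
These laws form an exponential family with finite support, so their means fill the relative interior of the polytope. The boundary is reached by compactness of the set of all laws on the bases.
\end{proof}

We shall never sample from this law. It only serves to control the following potential. For an independent set $F$, let $\cP_F$ be the convex hull of the vectors $\one_{S\setminus F}$, where $S$ is a basis containing $F$. This is the base polytope of the contraction by $F$. Set
\begin{equation}\label{eq:U}
U(F):=\min_{\pp\in\cP_F}\ \varphi\Big(\one_F+\frac{\pp}{1+L}\Big).
\end{equation}
Thus the trials in $F$ count fully, while those that are still fractional have their noise variance inflated by $1+L$.

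\begin{lemma}[One step]\label{lem:step}
If $F$ is independent and $|F|<N$, there is an $i\notin F$ such that $F\cup\{i\}$ is independent and $U(F\cup\{i\})\le U(F)$.
\end{lemma}

\begin{proof}
Let $\pp$ attain the minimum in~\eqref{eq:U}, and let $X$ attain the minimum in Proposition~\ref{prop:var} for the weights $\one_F+\pp/(1+L)$. Unless stated otherwise, indices range over the support of $\pp$. With $\uu_j=\xx_j/p_j$,
\begin{equation}\label{eq:UF}
U(F)=\|XA-K^T\|_F^2+\sum_{j\in F}\|\xx_j\|^2+(1+L)\sum_jp_j\|\uu_j\|^2 .
\end{equation}
Let $\vec Z$ be the random indicator vector that Lemma~\ref{lem:cov} provides for $\pp\in\cP_F$. Write $C$ for its covariance, $D=\Diag(\pp)$ and $k=N-|F|$. Draw an index $i$ with probability $p_i/k$, and put
\[
\zz:=\E[\vec Z\mid Z_i=1]=\pp+C\vec e_i/p_i .
\]
Then $F\cup\{i\}$ is independent, $z_i=1$, and $\zz-\vec e_i\in\cP_{F\cup\{i\}}$. The entries of $\vec Z$ always sum to $k$, so $C\one=\vec0$. Moreover $0\preceq D^{-1/2}CD^{-1/2}\preceq I$. Averaging over $i$ therefore gives
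\begin{equation}\label{eq:moments}
\E\,\zz=\pp,\qquad \E\,(\zz-\pp)(\zz-\pp)^T=\frac1kCD^{-1}C\preceq\frac1kD .
\end{equation}

Keep the columns of $X$ in $F$, and replace the column $p_j\uu_j$ by $z_j\uu_j$ for each $j$ in the support of $\pp$. Use this matrix in Proposition~\ref{prop:var} for the weights $\one_{F\cup\{i\}}+(\zz-\vec e_i)/(1+L)$. The point $i$ now has full weight, so with $V_j=\uu_j\aa_j^T$,
\begin{align*}
U(F\cup\{i\})\le{}&\Big\|XA-K^T+\sum_j(z_j-p_j)V_j\Big\|_F^2+\sum_{j\in F}\|\xx_j\|^2\\
&+(1+L)\sum_jz_j\|\uu_j\|^2-L\|\uu_i\|^2 .
\end{align*}
Take expectations, and use~\eqref{eq:UF}, \eqref{eq:moments} and the positive semidefiniteness of the Gram matrix of the $V_j$:
\[
\E\,U(F\cup\{i\})\le U(F)+\frac1k\sum_jp_j\|V_j\|_F^2-\frac Lk\sum_jp_j\|\uu_j\|^2 .
\]
Since $\|V_j\|_F^2=\|\aa_j\|^2\|\uu_j\|^2\le L\|\uu_j\|^2$, the right-hand side is at most $U(F)$.
\end{proof}

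\subsection{Volume sampling}

Let $\ww$ be a probability vector on $[m]$, and let $B=\sum_iw_i\aa_i\aa_i^T$ have eigenvalues $b_j$ and orthonormal eigenvectors $\vec v_j$. Then
\begin{equation}\label{eq:spectral}
\varphi(t\ww)=\sum_{j=1}^n\frac{\|K^T\vec v_j\|^2}{1+tb_j},\qquad
d(t\ww)=\sum_{j=1}^n\frac{tb_j}{1+tb_j},\qquad\sum_{j=1}^nb_j\le L .
\end{equation}
Let $\nn\in\Delta_N$ count $N$ independent draws $i_1,\ldots,i_N$ from $\ww$. Reweighting its law by $\det M(\nn)$ gives the proportional volume sampling of~\cite{NST22,Tan20,PB23}. The next lemma is the standard computation for this law, written in a form that suits Lemma~\ref{lem:y}. Put $(k)_h=k(k-1)\cdots(k-h+1)$, and define a random set $J\subseteq[n]$ and numbers $y_j>0$ by
\begin{equation}\label{eq:J}
\PP(J=S)\ \propto\ (N)_{|S|}\prod_{j\in S}b_j,\qquad y_j:=\PP(j\notin J).
\end{equation}

\begin{lemma}[Average risk]\label{lem:vol}
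We have
\[
\frac{\E[\varphi(\nn)\det M(\nn)]}{\E[\det M(\nn)]}=\sum_{j=1}^ny_j\|K^T\vec v_j\|^2 .
\]
\end{lemma}

\begin{proof}
Let $[t^h]$ extract the coefficient of $t^h$. For $H\succ0$ and $k$ independent draws,
\begin{equation}\label{eq:det}
\E\det\Big(H+\sum_{s=1}^k\aa_{i_s}\aa_{i_s}^T\Big)=\sum_h(k)_h\,[t^h]\det(H+tB).
\end{equation}
Indeed, by a change of basis we may take $H=I$. The determinant on the left is then the sum of the Gram determinants of all subsets of the draws. By the Cauchy--Binet formula, each of the $\binom kh$ subsets of size $h$ contributes $h!\,[t^h]\det(I+tB)$ in expectation.

For $k=N$ and $H=I$, \eqref{eq:det} shows that the denominator in the lemma is the normalizing constant of~\eqref{eq:J}. Taking $H=I+\eta KK^T$ and differentiating at $\eta=0$ shows that the numerator is $\sum_j\|K^T\vec v_j\|^2\sum_{S\not\ni j}(N)_{|S|}\prod_{l\in S}b_l$.
\end{proof}

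\begin{lemma}[Two bounds on $y$]\label{lem:y}
\begin{enumerate}
\item[(i)] If $t>0$ and $N\ge t+d(t\ww)+1$, then $y_j\le(1+tb_j)^{-1}$ for all $j$.
\item[(ii)] For every $N$, we have $\sum_jy_j\le(1+L/4)\sum_j(1+Nb_j)^{-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\zeta$ be a Poisson variable of mean $t$, and let $\xi_l$ be Bernoulli variables of means $tb_l/(1+tb_l)$, all independent. Conditionally on $\zeta+\sum_l\xi_l=N$, the set $\{l:\xi_l=1\}$ has the law~\eqref{eq:J}. With $W=\zeta+\sum_{l\ne j}\xi_l$, it follows that
\[
\frac{1-y_j}{y_j}=tb_j\,\frac{\PP(W=N-1)}{\PP(W=N)} .
\]
By Darroch's theorem~\cite{Dar64}, a sum $W$ of independent Bernoulli variables satisfies $\PP(W=k)\ge\PP(W=k+1)$ for every integer $k\ge\E W$. This extends to our $W$ by approximating $\zeta$ with binomial variables of mean $t$. As $\E W\le t+d(t\ww)\le N-1$, we get $(1-y_j)/y_j\ge tb_j$.

(ii) We prove the inequality with $\sum_jb_j$ in place of $L$. By continuity we may assume that all $b_j>0$. For $j\ne l$, exchanging $j$ and $l$ in~\eqref{eq:J} gives
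\[
s_{jl}:=b_l\,\PP(j\in J,\,l\notin J)=b_j\,\PP(l\in J,\,j\notin J).
\]
Put $h_j=\sum_{l\ne j}s_{jl}$. For $j\notin S$ we have $\PP(J=S\cup\{j\})=(N-|S|)\,b_j\,\PP(J=S)$. Summing over $S$ yields $1-y_j=Nb_jy_j-h_j$, that is,
\begin{equation}\label{eq:h}
\frac1{1+Nb_j}=\frac{y_j}{1+h_j}.
\end{equation}
With $c=\PP(j\notin J,\,l\notin J)$, we have $y_j=c+s_{jl}/b_j$ and $y_l=c+s_{jl}/b_l$. So $y_j/y_l$ lies between $1$ and $b_l/b_j$, and therefore
$(y_j+y_l)/\sqrt{y_jy_l}\le(b_j+b_l)/\sqrt{b_jb_l}$.
Set $\mu_j=\sqrt{b_jy_j}$ and $Y=\sum_jy_j$. Then
\begin{align*}
\sum_jy_jh_j=\sum_{j<l}(y_j+y_l)s_{jl}
&\le\sum_{j<l}\mu_j\mu_l\Big(\frac{s_{jl}}{b_j}+\frac{s_{jl}}{b_l}\Big)
=\E\Big[\sum_{j\in J}\mu_j\sum_{l\notin J}\mu_l\Big]\\
&\le\frac14\Big(\sum_j\mu_j\Big)^2\le\frac Y4\sum_jb_j .
\end{align*}
The Cauchy--Schwarz inequality and~\eqref{eq:h} now give
\[
Y^2\le\sum_jy_j(1+h_j)\ \sum_j\frac{y_j}{1+h_j}\le Y\Big(1+\frac14\sum_jb_j\Big)\sum_j\frac1{1+Nb_j}.\qedhere
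\]
\end{proof}

\section{Algorithms}\label{sec:algos}

\subsection{Relax and fix}

Lemma~\ref{lem:step} suggests Algorithm~\ref{alg:fix}. It selects the trials one after the other, and scores a candidate by the best fractional completion with inflated noise.

\begin{algorithm}[ht]
\caption{Relax and fix}\label{alg:fix}
\begin{algorithmic}[1]
\State $F\gets\emptyset$
\While{$|F|<N$}
\State For each $i\notin F$ with $F\cup\{i\}$ independent, compute $U(F\cup\{i\})$ to within $\varepsilon/(2N)$.
\State Add to $F$ an index with the smallest computed value.
\EndWhile
\State \Return $\nn=\one_F$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\cN$ be $\Delta_N$ or any matroid constraint, and let $\varepsilon>0$. Algorithm~\ref{alg:fix} runs in time polynomial in the input and in $\log(1/\varepsilon)$, and returns $\nn\in\cN$ with
\begin{equation}\label{eq:main}
\varphi(\nn)\le\min_{\pp\in\cP}\varphi\Big(\frac{\pp}{1+L}\Big)+\varepsilon .
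\end{equation}
In particular:
\begin{enumerate}
\item[(a)] $\varphi(\nn)\le(1+L)\rho+\varepsilon$;
\item[(b)] $\varphi(\vec0)-\varphi(\nn)\ge(\varphi(\vec0)-\rho)/(1+L)-\varepsilon$;
\item[(c)] if $\cN=\Delta_N$, running the algorithm with $\lceil(1+L)N\rceil$ trials gives a risk of at most $\rho+\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each $U(F)$ is the minimum of a convex function over a matroid base polytope. Under~\eqref{eq:normal}, the partial derivatives of $\varphi$ are bounded by $L\|K\|_F^2$. So $U(F)$ can be computed to the required accuracy in polynomial time by the ellipsoid method~\cite{GLS88}, and there are at most $mN$ such computations (with $m$ counting copies).

By Lemma~\ref{lem:step}, $U(F)$ increases by at most $\varepsilon/N$ in each iteration. Its initial value is the minimum in~\eqref{eq:main}, and its final value is $\varphi(\nn)$. Claims (a) and (b) follow from~\eqref{eq:scale}, and (c) from the monotonicity of $\varphi$.
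\end{proof}

For $\cN=\Delta_N$, the theorem places $\OPT$ between two points of the regularization path of the squared group lasso: its values for the penalty parameters $\sigma^2/N$ and $(1+L)\sigma^2/N$.

\medskip
In \emph{subset selection}~\cite{DK18}, one is given the correlation matrix $R$ of $m$ standardized regressors and the vector $\vec g$ of their covariances with a response. The goal is a feasible set $S$ that maximizes the explained variance $\vec g_S^TR_{SS}^{-1}\vec g_S$.

\begin{corollary}\label{cor:subset}
If $R\succeq\gamma I$, then for every $\varepsilon>0$ a fraction $\gamma-\varepsilon$ of the optimal explained variance can be achieved in deterministic polynomial time, under any matroid constraint.
\end{corollary}

\begin{proof}
Choose a positive rational $\gamma'\in(\gamma-\varepsilon/2,\gamma)$. Set $\aa_i=\vec e_i$, $\sigma^2=\gamma'$, $\Sigma=R-\gamma'I$ and $K=\Sigma^{-1}\vec g$. Then $1+L=1/\gamma'$, and the Woodbury formula gives $\varphi(\vec0)-\varphi(\one_S)=\vec g_S^TR_{SS}^{-1}\vec g_S$. The optimum is at least the largest $g_i^2$ over the independent singletons $\{i\}$, and it is zero if this number is zero. Apply Theorem~\ref{thm:main}(b) with an error of $\varepsilon/2$ times this number.
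\end{proof}

\subsection{Volume rounding}

A vague prior makes $L$ large. The following guarantee remains useful in that case.

\begin{theorem}\label{thm:vol}
Given a rational probability vector $\ww$ and an integer $N\ge1$, one can compute in deterministic polynomial time a design $\nn\in\Delta_N$ such that:
\begin{enumerate}
\item[(a)] $\varphi(\nn)\le\varphi(t\ww)$ for every $t>0$ with $t+d(t\ww)+1\le N$;
\item[(b)] $\varphi(\nn)\le\frac{N}{N-d-1}\,\varphi(N\ww)$, provided that $d:=d(N\ww)<N-1$;
\item[(c)] $\varphi(\nn)\le(1+L/4)\,\varphi(N\ww)$, provided that $K=I$ and $\Sigma$ is a multiple of $I$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use conditional expectations, as in~\cite{NST22}. Condition the numerator and the denominator of Lemma~\ref{lem:vol} on the first draws. Both can be evaluated exactly from~\eqref{eq:det}, by absorbing these draws into $H$. A ratio of sums of positive terms is at least the smallest ratio of corresponding terms, so some value of the next draw does not increase the ratio. After $N$ steps we have a design with $\varphi(\nn)\le\sum_jy_j\|K^T\vec v_j\|^2$.

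Claims (a) and (c) follow from~\eqref{eq:spectral} and Lemma~\ref{lem:y}; in case (c) the numbers $\|K^T\vec v_j\|$ are all equal after normalization. For (b), take $t=N-d-1$, note that $d(t\ww)\le d$, and use (a) and~\eqref{eq:scale}.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{Integrality gaps}

\begin{proposition}\label{prop:gap}
Fix $L>0$, and consider all instances with $\cN=\Delta_N$ and signal-to-noise ratio at most $L$. The supremum of $\OPT/\rho$ is $1+L$. Over the instances with $K=\Sigma=I$, it is $1+L/4$.
\end{proposition}

\begin{proof}
The upper bounds follow from Theorems~\ref{thm:main}(a) and~\ref{thm:vol}(c).

\emph{General case.} Let $m=N^2$, and let the point $i$ have mean $\theta_0+\theta_i$. The parameters are uncorrelated, with prior variance $\tau=N^{-1/2}$ for $\theta_0$ and $L-\tau$ for the others. By~\eqref{eq:info},
\[
\cI(\pp)=\sum_i\frac{p_i}{1+(L-\tau)p_i}.
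\]
The uniform design of mass $N$ has information $(1-o(1))N$, while an exact design with $N'$ trials has information at most $N'/(1+L-\tau)$. Take $N'=N\to\infty$ in~\eqref{eq:scalar}.

\emph{Case $K=\Sigma=I$.} Let $\sigma=1$, $0<L'<L$, $c=\frac12+\frac1{L'}$, $N=\lfloor cn\rfloor$ and $m=n^2$. Draw the $\aa_i$ independently from the centered Gaussian law with covariance $\frac{L'}nI$, and let $n\to\infty$. With probability tending to one, all $\|\aa_i\|^2\le L$ and $\frac1m\sum_i\aa_i\aa_i^T\succeq(1-o(1))\frac{L'}nI$. The uniform design then shows that
\[
\rho\le(1+o(1))\frac n{1+cL'}=(1+o(1))\frac{n}{2+L'/2}.
\]

Fix $\nn\in\Delta_N$, and put $M=M(\nn)$. We claim that $\E\,\varphi(\nn)\ge n/2-1$. By convexity, replacing $n_i\aa_i\aa_i^T$ with a sum of $n_i$ independent copies of $\aa_i\aa_i^T$ does not increase $\E\,\varphi(\nn)$, so we may assume that $\nn$ has no replications. Let $y=\E\,\varphi(\nn)/n$, $M_i=M-\aa_i\aa_i^T$ and $\psi(x)=x/(1+x)$. Summing over the $N$ points of the design,
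\[
n-\trace M^{-1}=\sum_i\psi(\aa_i^TM_i^{-1}\aa_i).
\]
Since $\trace M_i^{-1}\le\trace M^{-1}+1$, Jensen's inequality gives $1-y\le c\,\psi(L'(y+1/n))$. As $c\,\psi(L'/2)=1/2$, this forces $y+1/n\ge1/2$, which is the claim.

For an arbitrary $\nn\in\Delta_N$, the gradient of $\varphi(\nn)$ with respect to $\aa_i$ is $-2n_iM^{-2}\aa_i$. Its squared norm is at most $4n_i^2\aa_i^TM^{-1}\aa_i\le4n_i$. Thus $\varphi(\nn)$ is a $2\sqrt N$-Lipschitz function of $A$, and Gaussian concentration gives
\[
\PP\big(\varphi(\nn)\le n/2-1-n^{3/4}\big)\le\exp\big(-n^{3/2}/(8cL')\big).
\]
There are at most $m^N=e^{O(n\log n)}$ designs, so $\OPT\ge(1-o(1))n/2$ with probability tending to one. The gap is then at least $1+L'/4-o(1)$, and we let $L'\to L$.
\end{proof}

In the first example, the uniform design has $d\le LN$, and matching it takes $(1+L-o(1))N$ trials. The coefficient $1$ of $d(t\ww)$ in Theorem~\ref{thm:vol}(a) therefore cannot be lowered.

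\subsection{Hard instances}

An integrality gap does not exclude better algorithms based on other relaxations. To exclude them, we reduce from \emph{label cover}. An instance is a bipartite graph $(V,E)$ with a map $\pi_e:[q]\to[q]$ for each edge $e=(u,v)$, where $u$ is the left endpoint. A labeling $\ell:V\to[q]$ satisfies $e$ if $\pi_e(\ell(u))=\ell(v)$. The PCP theorem and parallel repetition~\cite{ALMSS98,Raz98,Fei98} give the following: \emph{for every $\delta>0$ there is a $q$ such that, on biregular graphs, it is NP-hard to distinguish the instances in which some labeling satisfies all edges from those in which no labeling satisfies more than a fraction $\delta$.} We call these \emph{yes} and \emph{no} instances.

We may assume that all vertices have the same degree $D$. To see this, replace each vertex by as many copies as there are vertices on the opposite side, and each edge by all edges between the copies of its endpoints. Selecting a random copy of each vertex shows that the best fraction of satisfied edges is unchanged. By taking disjoint copies of the graph, we may also assume that $N:=|V|$ exceeds any given constant.

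Fix rationals $L>0$ and $0<\tau\le\alpha<L/2$, and set $\beta=L-\alpha-\tau$. The model has $\sigma=1$ and the following uncorrelated parameters:
\begin{itemize}
\item the parameter of interest $\theta_0$, with prior variance $\tau$;
\item a parameter $\theta_v$ for each $v\in V$, with prior variance $\alpha$;
\item a parameter $\theta_{e,b}$ for each $e\in E$ and $b\in[q]$, with prior variance $\beta/D$.
\end{itemize}
The design points are the pairs formed by a vertex and a label. For a left vertex $u$ and a right vertex $v$, the mean responses at $(u,\ell)$ and $(v,\ell)$ are
\[
\theta_0+\theta_u+\sum_{e\ni u}\theta_{e,\pi_e(\ell)}
\qquad\text{and}\qquad
\theta_0+\theta_v-\sum_{e\ni v}\theta_{e,\ell}\,.
\]
Every point has signal-to-noise ratio $\tau+\alpha+\beta=L$. The edge parameters cancel between consistent labels, as in the reduction of Arora, Babai, Stern and Sweedyk~\cite{ABSS97}. The small vertex parameters prevent an estimator from concentrating on a small part of the graph where cancellation is possible.

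\begin{lemma}[Information gap]\label{lem:lc}
Let $(2L+3)\delta^{1/3}\le\alpha^2/L$, and put
\[
\cI_1=\frac N{1+\alpha},\qquad\kappa'=\frac{1+L-\alpha}{(1+\alpha)^2}.
\]
For a yes instance, some design with $N$ trials and no replications has $\cI(\nn)\ge\cI_1$. For a no instance, every design with $N'$ trials, $N\le N'\le(1+L)N$, has $\cI(\nn)\le\frac{N'}{N}\cdot\frac{\cI_1}{\kappa'}$.
\end{lemma}

\begin{proof}
For $\xx=(x_{v,\ell})$, write $t_v=\sum_\ell x_{v,\ell}$ and
\[
G(\xx)=\frac1D\sum_{e=(u,v)}\ \sum_{b\in[q]}\Big(\sum_{\ell:\,\pi_e(\ell)=b}x_{u,\ell}-x_{v,b}\Big)^2 .
\]
By~\eqref{eq:info}, $1/\cI(\nn)$ is the minimum of
\begin{equation}\label{eq:Q}
\beta G(\xx)+\alpha\sum_vt_v^2+\sum_{v,\ell}\frac{x_{v,\ell}^2}{n_{v,\ell}}
\qquad\text{subject to}\quad\sum_vt_v=1 .
\end{equation}
For a yes instance, make one trial at each point $(v,\ell(v))$ of a satisfying labeling, and give it the coefficient $1/N$. Then $G(\xx)=0$, and~\eqref{eq:Q} equals $(1+\alpha)/N$.

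Now consider a no instance and a design with $N'$ trials. Let $S_v=\{\ell:n_{v,\ell}>0\}$ and $k_v=|S_v|$, so that $\sum_vk_v\le N'$. Call $e=(u,v)$ \emph{bad} if $\pi_e(S_u)$ meets $S_v$, and \emph{good} otherwise.

We first count the bad edges. At most a fraction $(1+L)\delta^{1/3}$ of the vertices have $k_v>\delta^{-1/3}$. By regularity, they touch at most a fraction $2(1+L)\delta^{1/3}$ of the edges. If each vertex with $k_v\ge1$ draws a uniform label from $S_v$, each of the remaining bad edges is satisfied with probability at least $\delta^{2/3}$. These edges thus form a fraction at most $\delta^{1/3}$. Altogether, the fraction of bad edges is at most $(2L+3)\delta^{1/3}\le\alpha^2/L$.

Let $\xx$ be feasible for~\eqref{eq:Q} with a finite value, so that $x_{v,\ell}=0$ for $\ell\notin S_v$. On a good edge $(u,v)$, the two vectors subtracted in $G$ have disjoint supports. They have at most $k_u$ and $k_v$ nonzero entries, with sums $t_u$ and $t_v$. Whatever the signs of these entries, we obtain
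\[
G(\xx)\ge\frac1D\sum_{e\text{ good}}\ \sum_{v\in e}\frac{t_v^2}{k_v}.
\]
There are $ND$ incident pairs $(v,e)$, of which at most $\alpha^2ND/L$ involve a bad edge. Three applications of the Cauchy--Schwarz inequality give
\begin{align*}
1&=\frac1D\sum_{e\text{ good}}\sum_{v\in e}t_v+\frac1D\sum_{e\text{ bad}}\sum_{v\in e}t_v
\le\sqrt{N'G(\xx)}+\Big(\frac{\alpha^2N}{L}\sum_vt_v^2\Big)^{1/2}\\
&\le\Big(\frac{N'}\beta+\frac{\alpha N}L\Big)^{1/2}\Big(\beta G(\xx)+\alpha\sum_vt_v^2\Big)^{1/2}.
\end{align*}
Since $N/L\le N'/\beta$, the first two terms of~\eqref{eq:Q} add up to at least $\beta/((1+\alpha)N')$. The third is at least $(\sum_vt_v)^2/N'=1/N'$. Hence
\[
\frac1{\cI(\nn)}\ge\frac{1+\alpha+\beta}{(1+\alpha)N'}\ge\frac{1+L-\alpha}{(1+\alpha)N'}=\frac{N}{N'}\cdot\frac{\kappa'}{\cI_1}.\qedhere
\]
\end{proof}

\subsection{Results}

None of the three guarantees of Theorem~\ref{thm:main} can be improved, even if the benchmark is $\OPT$ instead of $\rho$.

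\begin{theorem}\label{thm:hard}
Fix a rational $L>0$ and a constant $1\le\kappa<1+L$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm achieves any one of the following on all instances with a budget of $N$ trials and signal-to-noise ratio $L$:
\begin{enumerate}
\item[(a)] a design with $N$ trials and $\varphi(\nn)\le\kappa\,\OPT$;
\item[(b)] a design with $N$ trials and $\varphi(\vec0)-\varphi(\nn)\ge(\varphi(\vec0)-\OPT)/\kappa$;
\item[(c)] a design with at most $\kappa N$ trials and $\varphi(\nn)\le\OPT$.
\end{enumerate}
This holds with or without replications, with $\Sigma$ diagonal, both for $r=1$ and for $K=I$. Moreover, for every rational $\gamma\in(0,1)$ and every $\varepsilon>0$, it is NP-hard to achieve a fraction $\gamma+\varepsilon$ of the optimum in subset selection with $R\succeq\gamma I$ and a cardinality constraint.
\end{theorem}

\begin{proof}
Choose $\alpha$ so small that $\kappa'>\kappa$, and then choose $\delta$ as in Lemma~\ref{lem:lc}. Neither choice depends on $\tau$ or $N$. We show that the risk of the returned design, which can be computed exactly, separates yes from no instances.

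For (a), take $\tau=\alpha$. By~\eqref{eq:scalar}, a yes instance has $\OPT\le(\tau^{-1}+\cI_1)^{-1}$, while all designs for a no instance have risk at least $(\tau^{-1}+\cI_1/\kappa')^{-1}$. The ratio of these bounds tends to $\kappa'$ as $N\to\infty$.

For (b), take $\tau=\alpha/N^2$. The variance reduction is the increasing function $\tau^2\cI/(1+\tau\cI)$ of $\cI$. The ratio of its values at $\cI_1$ and $\cI_1/\kappa'$ is at least $\kappa'/(1+\tau N)$, which exceeds $\kappa$ for large $N$.

For (c), take $\tau=\alpha$. Adding trials does not decrease the information. So in a no instance, every design with at most $\kappa N$ trials has information at most $(\kappa/\kappa')\cI_1<\cI_1$.

This proves the claims for $r=1$, in each case with an additive margin that is at least an inverse polynomial in $N$. Now let $K=\Diag(1,\eta,\ldots,\eta)$. This changes every risk by at most $\eta^2\trace\Sigma$, so the margins survive for a rational $\eta>0$ of polynomial length. In terms of the parameter $K^T\vec\theta$, the regression vectors are $K^{-1}\aa_i$ and the prior covariance is $K\Sigma K$. The signal-to-noise ratios are unchanged, and the criterion becomes the one with $K=I$.

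For subset selection, let $L=1/\gamma-1$ and use the instances of (b) without replications. Take the standardized observations as regressors and $\theta_0$ as the response. The correlation matrix is $R=\gamma(I+A\Sigma A^T)\succeq\gamma I$, and the explained variance is $\varphi(\vec0)-\varphi(\one_S)$. The vector $\vec g$ is a multiple of $\one$, and rescaling it to be rational does not affect ratios.
\end{proof}

The ratio in Theorem~\ref{thm:vol}(b) is optimal as well. We always have $d\le n$, so it suffices to prove hardness in terms of $n$.

\begin{theorem}\label{thm:hard2}
Fix a rational $\nu\in(0,1)$, and consider the instances with $\cN=\Delta_N$ and $n\le\nu N$, with no bound on $L$. The risk can be approximated in polynomial time within every constant larger than $1/(1-\nu)$. Every smaller constant is NP-hard, both for $r=1$ and for $K=I$.
\end{theorem}

\begin{proof}
For the algorithm, solve~\eqref{eq:relax} approximately and apply Theorem~\ref{thm:vol}(b). If $N$ is below a suitable constant, enumerate all designs instead.

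For the hardness we use a theorem of Guruswami and Raghavendra~\cite{GR09}: \emph{for every $\delta>0$, given a system $H\zz=\vec h$ of $k$ equations with integer coefficients, it is NP-hard to distinguish whether some $\zz$ satisfies at least $(1-\delta)k$ equations or no real $\zz$ satisfies more than $\delta k$.} By repeating the equations, we may assume that $k$ is large.

Let $\Pi$ be the orthogonal projector onto $\ker H^T$, so that $\Pi(\xx-\vec h)=\vec0$ exactly when $\xx$ is a residual $\vec h-H\zz$. In the notation of~\eqref{eq:info}, take $n=k+1$, $N=\lceil n/\nu\rceil$, $\tau=1$, $\Sigma'=\omega I$, and
\[
\aa_0=(1,-\Pi\vec h),\qquad\aa_i=(0,\omega\Pi\vec e_i)\quad(i\in[k]).
\]
After rescaling the coefficients $x_1,\ldots,x_k$ by $\omega$, formula~\eqref{eq:info} reads
\[
\frac1{\cI(\nn)}=\frac1{n_0}+\min_{\xx\in\R^k}\ \omega\|\Pi(\xx-\vec h)\|^2+\frac1{\omega^2}\sum_{i=1}^k\frac{x_i^2}{n_i}.
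\]
By Cramer's rule, we can choose an integer $\omega$ of polynomial length with two properties. Every consistent subsystem has a solution whose full residual has norm at most $\omega/N$. And for every $S\subseteq[k]$, the minimum of $\|\Pi(\xx-\vec h)\|^2$ over the vectors supported in $S$ is either $0$ or at least $1/\omega$.

In the first case of the cited theorem, make one trial at each violated equation and all other trials at $\aa_0$. Then $1/\cI(\nn)\le1/(N-\delta k)+1/N^2$. In the second case, every residual has at least $(1-\delta)k$ nonzero entries. A design that uses fewer than $(1-\delta)k$ of the points $\aa_1,\ldots,\aa_k$ thus has $\cI(\nn)\le1$, and every other design has $\cI(\nn)\le n_0\le N-(1-\delta)k$. By~\eqref{eq:scalar}, the ratio of the two bounds on the risk tends to $(1-\delta\nu)/(1-(1-\delta)\nu)$ as $k\to\infty$. For small $\delta$ this is arbitrarily close to $1/(1-\nu)$. The case $K=I$ follows as in Theorem~\ref{thm:hard}.
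\end{proof}

\section{Conclusion}

The link between Bayes $A$-optimality and the group lasso was introduced in~\cite{SP19} to compute approximate designs. We have seen that it also determines what can be achieved for exact designs. Inflating the noise variance by $1+L$ pays for integrality under every matroid constraint, and no polynomial-time method has a better worst-case constant unless P$\,=\,$NP.

Two questions remain open. For $K=\Sigma=I$ we found the integrality gap, but not the approximation threshold, which may be smaller. We also do not know whether Theorem~\ref{thm:main} remains true for general matroids when the prior variances $\aa_i^T\Sigma\aa_i$ are replaced by suitable posterior variances. Such a statement could unify it with Theorem~\ref{thm:vol}(a).

\begin{thebibliography}{99}

\bibitem{AOV21}
N.~Anari, S.~Oveis Gharan, and C.~Vinzant.
Log-concave polynomials, I: Entropy and a deterministic approximation algorithm for counting bases of matroids.
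{\em Duke Mathematical Journal}, 170(16), 2021.

\bibitem{ABSS97}
S.~Arora, L.~Babai, J.~Stern, and Z.~Sweedyk.
The hardness of approximate optima in lattices, codes, and systems of linear equations.
{\em Journal of Computer and System Sciences}, 54(2):317--331, 1997.

\bibitem{ALMSS98}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy.
Proof verification and the hardness of approximation problems.
{\em Journal of the ACM}, 45(3):501--555, 1998.

\bibitem{BBKT17}
A.A. Bian, J.M. Buhmann, A.~Krause, and S.~Tschiatschek.
Guarantees for greedy maximization of non-submodular functions with applications.
In {\em International Conference on Machine Learning}, 2017.

\bibitem{BH20}
P.~Br\"and\'en and J.~Huh.
Lorentzian polynomials.
{\em Annals of Mathematics}, 192(3):821--891, 2020.

\bibitem{CH12}
M.~\v{C}ern\'y and M.~Hlad\'{\i}k.
Two complexity results on c-optimality in experimental design.
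{\em Computational Optimization and Applications}, 51(3):1397--1408, 2012.

\bibitem{Cha84}
K.~Chaloner.
Optimal Bayesian experimental design for linear models.
{\em The Annals of Statistics}, 12(1):283--300, 1984.

\bibitem{CR17}
L.F.O. Chamon and A.~Ribeiro.
Approximate supermodularity bounds for experimental design.
In {\em Advances in Neural Information Processing Systems}, 2017.

\bibitem{CFK18}
L.~Chen, M.~Feldman, and A.~Karbasi.
Weakly submodular maximization beyond cardinality constraints: Does randomization help greedy?
In {\em International Conference on Machine Learning}, 2018.

\bibitem{Dar64}
J.N. Darroch.
On the distribution of the number of successes in independent trials.
{\em Annals of Mathematical Statistics}, 35(3):1317--1321, 1964.

\bibitem{DK18}
A.~Das and D.~Kempe.
Approximate submodularity and its applications: Subset selection, sparse approximation and dictionary selection.
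{\em Journal of Machine Learning Research}, 19(3):1--34, 2018.

\bibitem{DLM20}
M.~Derezi\'nski, F.~Liang, and M.W. Mahoney.
Bayesian experimental design using regularized determinantal point processes.
In {\em International Conference on Artificial Intelligence and Statistics}, 2020.

\bibitem{Fei98}
U.~Feige.
A threshold of $\ln n$ for approximating set cover.
{\em Journal of the ACM}, 45(4):634--652, 1998.

\bibitem{FKT15}
D.~Foster, H.~Karloff, and J.~Thaler.
Variable selection is hard.
In {\em Conference on Learning Theory}, 2015.

\bibitem{GLS88}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
{\em Geometric Algorithms and Combinatorial Optimization}.
Springer, 1988.

\bibitem{GR09}
V.~Guruswami and P.~Raghavendra.
Hardness of solving sparse overdetermined linear systems: A 3-query PCP over integers.
{\em ACM Transactions on Computation Theory}, 1(2), 2009.

\bibitem{HFWK19}
C.~Harshaw, M.~Feldman, J.~Ward, and A.~Karbasi.
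Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications.
In {\em International Conference on Machine Learning}, 2019.

\bibitem{Mus26}
S.~Mussmann.
The approximation ratio for the risk of myopic Bayesian active learning for linear regression.
arXiv:2607.06642, 2026.

\bibitem{NST22}
A.~Nikolov, M.~Singh, and U.~Tantipongpipat.
Proportional volume sampling and approximation algorithms for A-optimal design.
{\em Mathematics of Operations Research}, 47(2):847--877, 2022.

\bibitem{Pis81}
G.~Pisier.
Remarques sur un r\'esultat non publi\'e de B.~Maurey.
{\em S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem{PB23}
A.~Poinas and R.~Bardenet.
On proportional volume sampling for experimental design in general spaces.
{\em Statistics and Computing}, 33, 2023.

\bibitem{PR92}
F.~Pukelsheim and S.~Rieder.
Efficient rounding of approximate designs.
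{\em Biometrika}, 79(4):763--770, 1992.

\bibitem{Raz98}
R.~Raz.
A parallel repetition theorem.
{\em SIAM Journal on Computing}, 27(3):763--803, 1998.

\bibitem{SP19}
G.~Sagnol and E.~Pauwels.
An unexpected connection between Bayes $A$-optimal designs and the group lasso.
{\em Statistical Papers}, 60:565--584, 2019. arXiv:1809.01931.

\bibitem{SPr23}
G.~Sagnol and L.~Pronzato.
Fast screening rules for optimal design via quadratic lasso reformulation.
arXiv:2310.08939, 2023.

\bibitem{Tan20}
U.~Tantipongpipat.
$\lambda$-regularized A-optimal design and its approximation by $\lambda$-regularized proportional volume sampling.
arXiv preprint, 2020.

\bibitem{TW22}
T.~Thiery and J.~Ward.
Two-sided weak submodularity for matroid constrained optimization and regression.
In {\em Conference on Learning Theory}, 2022.

\end{thebibliography}

\end{document}
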